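# Adversarial Bandits with Batched Feedback: Minimax Regret and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many uses of multi-armed bandits, the learner can read its feedback only a few times. With $K$ arms, $T$ rounds, $B$ batches and an oblivious adversary, regret of order $T/\sqrt B$ is unavoidable if the batch sizes are predetermined. For learners that choose their batch sizes, no better upper bound was known, while the known lower bound was of order $T/B$. We close this gap by proving that the minimax regret is $\Theta(\min\{T,\sqrt{KT}+T\ln K/B\})$. Our algorithm cuts each epoch at one random time and extrapolates the recent motion of an ordinary bandit algorithm. We also determine the minimax regret when $M$ users are served per round, and we extend the $1/B$ rate to high-probability regret, linear bandits and bandits with expert advice.

## I. Introduction

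The adversarial multi-armed bandit problem [1] models repeated decisions whose losses follow no statistical law, as in advertising and recommendation. Its standard algorithms revise their choices after every round. A deployed system often cannot do so. For example, a recommendation server may send a schedule of items to its users and learn their reactions only when it next collects their logs.

This restriction gives the batched bandit problem. With stochastic losses, very few batches suffice [2], [3]. Esfandiari, Karbasi, Mehrabian and Mirrokni [4] introduced the adversarial version. They showed that the optimal regret with predetermined batch sizes is $\widetilde\Theta(\sqrt{KT}+T/\sqrt B)$. For learners that choose their batch sizes, they proved only the lower bound $\Omega(T/B)$. To our knowledge, the best upper bound has remained
$$O\big(\sqrt{KT}+T\sqrt{\ln K/B}\big),$$
which follows by treating batches as delays [5]. So even for two arms, the number of batches needed for $O(\sqrt T)$ regret was known only to lie between the orders $\sqrt T$ and $T$.

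In this paper, we show that order $\sqrt T$ suffices. A learner that updates rarely lags behind one that updates in every round. Against an oblivious adversary, however, the expected loss depends only on the mean of the distribution played. The lag can therefore be cancelled by overshooting after a randomly chosen update.

Bandit feedback creates two obstacles. The observations must not depend on the random update time, so we reserve half of the pulls for estimation. Also, an amplified importance-weighted step may leave the probability simplex. We therefore extrapolate from a window that grows with the time since the update, and we bound the remaining violation by a queueing inequality.

Our contributions are as follows.

- We determine the minimax regret up to universal constants for all $K$, $T$, $B$ and $M$. For one user and $T\gg K$, order $\sqrt{T/K}\ln K$ batches are necessary and sufficient for regret $O(\sqrt{KT})$.
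- We show that the single-user rate also holds with high probability, up to logarithmic factors.
- For $K$ actions with $d$-dimensional features, we prove regret $O(\sqrt{dT\ln K}+T\ln K/B)$.
- We derive consequences for distributed bandits and for bandits with priced updates.

Section II reviews related work, and Section III formulates the problem. Section IV presents the algorithms, which Section V analyzes. Section VI gives applications, and Section VII concludes.

## II. Related Work

### A. Batched and Delayed Feedback

Batching is a form of delay. Following [6], [7], Zimmert and Seldin [5] obtained regret $O(\sqrt{KT}+\sqrt{D\ln K})$ for total delay $D$. Equal batches have $D$ of order $T^2/B$, and unequal batches only increase it.

We use the hybrid regularizer of [5]. We also use the principle that the iterates grow by at most a constant factor while feedback is pending. It appears for EXP3 in [6], [7] and for the hybrid regularizer in [8]. Li *et al.* [9] use it with importance-weighted estimates summed over several users. We prove the versions that we need.

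### B. Limited Switching

With full information, lazy algorithms [10], [11] reproduce the marginals of another algorithm while switching rarely. Sherman and Koren [12] proved an $\Omega(T/S)$ lower bound for $S$ switches. With bandit feedback, limiting switches between arms is much more expensive, and the rate is $\widetilde\Theta(T\sqrt{K/S})$ [13], [14]. Gan [15] gained a logarithmic factor for switching costs by comparing losses in windows around a random switching time.

Bubeck *et al.* [16] made a lazy player work in a two-player bandit by making the loss estimates independent of that player's arm. Our estimation pulls serve the same purpose. Unbiased tracking from randomly timed reports also appears in distributed counting [17].

### C. Discussion

The lazy algorithms above watch the losses to decide when to switch, which a batched learner cannot do. Lower bounds for fixed batches or delays align the losses with a known schedule. Our schedule is independent of the data but random, and this is enough to reach the optimal rate.

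## III. Problem Formulation

Write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and let $e_i$ be the $i$th basis vector. There are $K\ge2$ arms, $T$ rounds, $M\ge1$ users and a budget $1\le B\le T$. Before play, an adversary fixes losses $\ell_t^j\in[0,1]^K$ for each round $t$ and user $j$. Let $\ell_t=\frac1M\sum_j\ell_t^j$.

The learner divides the rounds into at most $B$ consecutive batches. At the start of a batch, it fixes the batch's length and the arms $A_t^j$ for all its rounds and users. It may use earlier feedback and private randomness. The losses $\ell_t^j(A_t^j)$ are revealed when the batch ends. The regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T\frac1M\sum_{j=1}^M\ell_t^j(A_t^j)-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).$$
Let $\mathcal R^*$ be the infimum over learners of the supremum of $\mathcal R$ over losses. The problem of [4] is the case $M=1$.

We also consider a *feature model* with $M=1$. The adversary fixes $a_t(i),\theta_t\in\mathbb R^d$ with $\ell_t(i)=\langle a_t(i),\theta_t\rangle\in[0,1]$. The action in round $t$ may depend on the current features $a_t(\cdot)$, but losses still arrive only at the ends of batches. Constant features give linear bandits. Features that are probability vectors give bandits with $d$ arms and $K$ experts.

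## IV. Algorithm

### A. The Random Cut

Assume $B\ge2$ and let
$$h_0=\big\lceil T/\lfloor B/2\rfloor\big\rceil\le4T/B.$$
Divide time into epochs of length $h\ge h_0$. We use at most two batches per epoch, hence at most $B$ in total. The last epoch is completed with virtual rounds, which are not played and have zero losses and zero loss estimates.

Within an epoch, label the rounds $1,\dots,h$. The epoch starts from a distribution $p$, called its *anchor*. The first anchor is uniform. A *shadow learner* turns the estimation pulls into a path of distributions $x_1=p,x_2,\dots,x_{h+1}$ and a next anchor. The iterate $x_s$ uses only rounds before $s$.

Given a cut $\tau\in[h]$, define for $t\in[h]$
$$z_t=\sum_{s\ge1:\ s\le\tau<(s+t)/2}\frac{h}{\lceil(t-s)/2\rceil}(x_{s+1}-x_s),\qquad q_t=\frac{(p+2z_t)_+}{\|(p+2z_t)_+\|_1}.\tag{1}$$
For $t\le\tau$ the sum is empty and $q_t=p$. For $t=\tau+v$, it uses the last $\min\{v,\tau\}$ steps up to the cut.

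**Algorithm 1: Random Cut (RC).** In each epoch:

1. Draw $\tau$ uniformly from $[h]$.
2. For each round $t$ and user $j$, independently draw a fair coin $C_t^j\in\{0,1\}$ and a *probe* $P_t^j\sim\xi_t$. Unless stated otherwise, $\xi_t=p$.
3. If $C_t^j=1$, use $A_t^j=P_t^j$. Otherwise draw $A_t^j$ from $q_t$ with fresh randomness.
4. Play rounds $1,\dots,\tau$ as one batch, and compute $x_2,\dots,x_{\tau+1}$.
5. Compute $q_t$ for $t>\tau$, and play the remaining rounds as a second batch.
6. Compute the rest of the shadow path and the next anchor.

The shadow learner uses only pulls with $C_t^j=1$. Consequently, **the coins, probes and shadow paths are jointly independent of all the cuts.**

### B. Shadow Learners

**RC-FTRL (expected regret).** Set
$$h=\max\Big\{h_0,\big\lceil\sqrt{T/M}\,\big\rceil,\big\lceil\sqrt{T/\ln K}\,\big\rceil\Big\},\qquad\eta=\frac1{16h},\qquad\beta=\frac12\sqrt{\frac MT},$$
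and let $\psi(u)=\eta^{-1}u\ln u-4\beta^{-1}\sqrt u$. Define
$$\tilde\ell_s(i)=\frac2M\sum_j\frac{C_s^j\,\mathbb I\{P_s^j=i\}\,\ell_s^j(i)}{p(i)},\qquad I_s=\mathbb I\{x_s(i)\le2p(i)\text{ for all }i\},\qquad\hat\ell_s=I_s\tilde\ell_s.$$
The iterate $x_s$ minimizes $\langle x,\hat L\rangle+\sum_i\psi(x(i))$ over the simplex. Here $\hat L$ is the sum of all earlier estimates $\hat\ell$, including those of earlier epochs. The next anchor is $x_{h+1}$.

**RC-IX (high probability, $M=1$).** For $\delta\in(0,1)$, set $h=h_0$, $H=1+\ln h$, $L=\ln(5K/\delta)$ and
$$\eta=\min\big\{1/(48hH),\ \sqrt{L/(KT)}\big\}.$$
We use implicit exploration [18] and a step size that increases within the epoch:
$$\hat\ell_s(i)=\frac{C_s\mathbb I\{P_s=i\}\ell_s(i)}{p(i)/2+\eta},\qquad x_{s+1}(i)\propto x_s(i)e^{-\eta_s\hat\ell_s(i)},\qquad\eta_s=\frac{3h\eta}{2h+1-s}.$$
The next anchor is $p'(i)\propto\prod_{s=1}^{h+1}x_s(i)^{\mu_s}$. The weights are $\mu_1=\frac13$, $\mu_s=\frac1{3h}$ for $2\le s\le h$, and $\mu_{h+1}=\frac{h+1}{3h}$. They sum to one.

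**RC-EXP2 (feature model).** Set $h=h_0$ and
$$\eta=\min\big\{1/(32h),\ \sqrt{\ln K/(45dT)}\big\},\qquad\gamma=8\eta d.$$
If $\gamma>1/2$, play arbitrarily. Otherwise we use the estimator of EXP2 [19]. By the Kiefer–Wolfowitz theorem [20], there is a distribution $\nu_t$ with
$$a_t(i)^\top\Big(\sum_k\nu_t(k)a_t(k)a_t(k)^\top\Big)^{-1}a_t(i)\le d\quad\text{for all }i.$$
Inverses are taken on the span of the features. Put $\xi_t=(1-\gamma)p+\gamma\nu_t$ and $\Sigma_t=\sum_i\xi_t(i)a_t(i)a_t(i)^\top$. The update is
$$\hat\ell_s(i)=2C_s\,a_s(i)^\top\Sigma_s^{-1}a_s(P_s)\,\ell_s(P_s),\qquad x_{s+1}(i)\propto x_s(i)e^{-\eta\hat\ell_s(i)}.$$
The next anchor is $x_{h+1}$.

## V. Regret Analysis

Lemmas 1–3 bound the cost of the random cut for any shadow learner. With Lemma 4 they give Theorem 1, and Lemma 5 supplies the matching lower bound.

Statements about one epoch are conditional on the earlier epochs. In sums over the whole horizon, $x_t$ and $p$ refer to the epoch containing $t$. We write $\mathbb E_\tau$ for the average over the cut with the coins and probes fixed.

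### A. Cost of the Random Cut

Let $m_t=\sum_i(-p(i)-2z_t(i))_+$ be the negative mass removed in (1).

**Lemma 1.** *For every $t\in[h]$, we have $\mathbb E_\tau[p+z_t]=x_t$ and*
$$\mathbb E_\tau\Big\langle\frac{p+q_t}2,\ell_t\Big\rangle\le\langle x_t,\ell_t\rangle+\frac12\mathbb E_\tau m_t.$$

*Proof.* For $s<t$, exactly $\lceil(t-s)/2\rceil$ cuts satisfy $s\le\tau<(s+t)/2$. For $s\ge t$, none does. The mean coefficient of $x_{s+1}-x_s$ in $z_t$ is therefore $\mathbb I\{s<t\}$, and the sum telescopes.

The coordinates of $p+2z_t$ sum to one, so the denominator in (1) is $1+m_t$. Since $\ell_t\in[0,1]^K$,
$$\langle q_t,\ell_t\rangle\le\langle(p+2z_t)_+,\ell_t\rangle\le\langle p+2z_t,\ell_t\rangle+m_t.$$
Averaging over $\tau$ finishes the proof. ∎

Given the cut and the draws for earlier rounds, each $A_t^j$ has law $(\xi_t+q_t)/2$. This yields the following corollary.

**Corollary 1.** *If $i^*$ is a best arm, then*
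$$\mathcal R\le\mathbb E\sum_{t=1}^T\langle x_t-e_{i^*},\ell_t\rangle+\frac12\mathbb E\sum_{t=1}^Tm_t+\frac12\mathbb E\sum_{t=1}^T\langle\xi_t-p,\ell_t\rangle.$$

To bound $m_t$, we must control martingale averages over all window lengths together. We use Kingman's second-moment argument for queues [21].

**Lemma 2.** *Let $X_1,\dots,X_h$ be square-integrable martingale differences, and let*
$$S_{\tau,v}=\max_{0\le n\le\min\{v,\tau\}}\ \sum_{s=\tau-n+1}^{\tau}X_s.$$
*For every $c>0$,*
$$\sum_{\tau=1}^h\sum_{v\ge1}\mathbb E\Big(\frac{S_{\tau,v}}v-c\Big)_+\le\frac2c\sum_{s=1}^h\mathbb EX_s^2.$$

*Proof.* Let $V=\sum_s\mathbb EX_s^2$ and fix $y>0$. Define $Q_0=0$ and $Q_\tau=(Q_{\tau-1}+X_\tau-y/2)_+$. Whether or not $Q_\tau$ is zero,
$$Q_\tau^2+yQ_\tau\le(Q_{\tau-1}+X_\tau)^2.$$
Taking expectations and summing gives $\sum_\tau\mathbb EQ_\tau\le V/y$.

Unrolling the recursion shows that $Q_\tau$ is the largest suffix sum of $(X_s-y/2)_{s\le\tau}$, the empty suffix included. Hence $S_{\tau,v}\le Q_\tau+yv/2$. It follows that at most $2Q_\tau/y$ values of $v$ satisfy $S_{\tau,v}>yv$, and so
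$$\sum_{\tau,v}\Pr(S_{\tau,v}/v>y)\le2V/y^2.$$
Integrate over $y>c$. ∎

**Lemma 3.** *Suppose that, for all $s$ and $i$,*
$$x_s(i)-x_{s+1}(i)\le\frac{p(i)}{8h}+X_s(i)+\varepsilon_s(i).\tag{2}$$
*Here $(X_s(i))_s$ are square-integrable martingale differences, $\varepsilon_s(i)\ge0$, and both are functions of the coins and probes. Then*
$$\sum_{t=1}^h\mathbb Em_t\le\sum_{s=1}^h\sum_{i=1}^K\Big(64h\frac{\mathbb EX_s(i)^2}{p(i)}+2h\,\mathbb E\varepsilon_s(i)\Big).$$

*Proof.* We have $m_t=0$ for $t\le\tau$. Fix $i$ and $t=\tau+v$ with $v\ge1$, and let $k_s$ be the coefficients in (1). There are at most $v$ of them. They are nondecreasing in $s$ and at most $2h/v$. Thus $\sum_sk_s\le2h$, and summation by parts gives
$$\sum_sk_sX_s(i)\le\frac{2h}vS_{\tau,v},$$
where $S_{\tau,v}$ is formed from $X_s(i)$. By (2),
$$-p(i)-2z_t(i)\le4h\Big(\frac{S_{\tau,v}}v-\frac{p(i)}{8h}\Big)+2\sum_sk_s\varepsilon_s(i).$$
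Take positive parts and expectations, and sum over $t$. Each cut has probability $1/h$, independently of $X$ and $\varepsilon$. By Lemma 2 with $c=p(i)/(8h)$, the first term contributes at most $64h\sum_s\mathbb EX_s(i)^2/p(i)$. By the count in Lemma 1, the second contributes
$$2\sum_t\sum_{s<t}\mathbb E\varepsilon_s(i)\le2h\sum_s\mathbb E\varepsilon_s(i).$$
Sum over $i$. ∎

In virtual rounds the shadow learner does not move, so we take $X_s=\varepsilon_s=0$ there.

### B. Regret of RC-FTRL

Define
$$\phi(u)=\frac1{\psi''(u)}=\Big(\frac1{\eta u}+\frac1{\beta u^{3/2}}\Big)^{-1}\le\min\{\eta u,\ \beta u^{3/2}\}.$$
Within an epoch, the vectors $\tilde\ell_s$ are independent, with
$$\mathbb E\tilde\ell_s=\ell_s,\qquad\operatorname{Var}\tilde\ell_s(i)\le\frac2{Mp(i)}.\tag{3}$$
The definition of $I_s$ gives
$$I_s\frac{\phi(x_s(i))}{p(i)}\le2\min\big\{\eta,\ \beta\sqrt{x_s(i)}\big\}.\tag{4}$$

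**Lemma 4.** *For all $s$ and $i$, RC-FTRL satisfies*
$$x_s(i)-x_{s+1}(i)\le\phi(x_s(i))\hat\ell_s(i),\qquad\Pr(I_s=0)\le\frac{1+\eta\sqrt K/\beta}{50Mh}.$$

*Proof.* The map $\psi'$ is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $f$ is increasing and convex, with $f'=\phi\circ f$ and $(\ln f)'\le\eta$.

Optimality gives $x_s(i)=f(\lambda_s-\hat L(i))$ for a normalizing constant $\lambda_s$. The estimates are nonnegative, so $\lambda_s$ is nondecreasing in $s$. Hence
$$x_{s+1}(i)\ge f\big(\psi'(x_s(i))-\hat\ell_s(i)\big)\ge x_s(i)-\phi(x_s(i))\hat\ell_s(i).$$

For the second claim, let $D_s=\sum_{r<s}\hat\ell_r$ within the epoch, and let $\Lambda_s=\lambda_s-\lambda_1\ge0$. Then
$$x_s(i)=f\big(\psi'(p(i))+\Lambda_s-D_s(i)\big)\le p(i)e^{\eta\Lambda_s}.$$
Applying convexity of $f$ to the equality and summing over $i$ gives $\sum_i\phi(p(i))(\Lambda_s-D_s(i))\le0$. With $w(i)=\phi(p(i))/\sum_k\phi(p(k))$, this implies
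$$\Lambda_s\le Y:=\sum_{r=1}^h\langle w,\tilde\ell_r\rangle.$$
Since $e^{11/16}<2$, the event $I_s=0$ requires $Y>11h$.

By Cauchy–Schwarz,
$$\frac1{\sum_k\phi(p(k))}\le\sum_kp(k)^2\psi''(p(k))\le\frac1\eta+\frac{\sqrt K}\beta,$$
so $w(i)/p(i)\le1+\eta\sqrt K/\beta$. The variable $Y$ is a sum of $Mh$ independent terms, one per pull. It satisfies $\mathbb EY\le h$ and
$$\operatorname{Var}Y\le\frac{2h}M\sum_i\frac{w(i)^2}{p(i)}\le\frac{2h}M\Big(1+\frac{\eta\sqrt K}\beta\Big).$$
Chebyshev's inequality completes the proof. ∎

**Theorem 1.** *For $2\le B\le T$, RC-FTRL uses at most $B$ batches and satisfies*
$$\mathcal R\le35\sqrt{\frac{KT}M}+17\sqrt{T\ln K}+64\,\frac{T\ln K}B.$$

*Proof.* The regularizer has range at most $\ln K/\eta+4\sqrt K/\beta$ on the simplex. The be-the-leader inequality [10] gives
$$\sum_t\langle x_t-e_{i^*},\hat\ell_t\rangle\le\frac{\ln K}\eta+\frac{4\sqrt K}\beta+\sum_t\langle x_t-x_{t+1},\hat\ell_t\rangle.$$
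By Lemma 4, (3) and (4), each term of the last sum has conditional mean at most
$$I_t\sum_i\phi(x_t(i))\Big(1+\frac2{Mp(i)}\Big)\le\eta+\frac{4\beta\sqrt K}M.$$

The conditional mean of $\hat\ell_t$ is $I_t\ell_t$. Replacing $\hat\ell_t$ by $\ell_t$ therefore costs, in expectation, at most
$$\sum_t\Pr(I_t=0)\le\frac T{50h}+\frac{\sqrt K}{800\beta},$$
where we used $Mh^2\ge T$.

By Lemma 4 and (4), condition (2) holds with $\varepsilon_s=0$ and
$$X_s(i)=I_s\phi(x_s(i))\big(\tilde\ell_s(i)-\ell_s(i)\big).$$
Using (3) and both bounds in (4), we get $\sum_i\mathbb EX_s(i)^2/p(i)\le8\eta\beta\sqrt K/M$. Lemma 3, summed over the epochs, gives
$$\mathbb E\sum_tm_t\le32T\beta\sqrt K/M.$$

Substituting these bounds into Corollary 1,
$$\mathcal R\le16h\ln K+\frac T{12h}+19\sqrt{\frac{KT}M}.$$
Finally, $T/h\le\sqrt{T\ln K}$, and $\ln K\le\sqrt K$ implies
$$h\ln K\le\frac{4T\ln K}B+\sqrt{\frac{KT}M}+\sqrt{T\ln K}.\qquad∎$$

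### C. Minimax Regret

We prove the batch lower bound for a stronger kind of learner. A *revising learner* sees all losses after each round and follows a plan that specifies its arms for all remaining rounds. It may replace the plan between rounds. Let $\rho$ be the number of replacements. A learner with $B$ batches is a special case with $\rho<B$.

The construction uses blocks of repeated random signs, as is common in lower bounds for delays and switches [6], [12].

**Lemma 5.** *Let $n,J,b$ be positive integers with $2^n\le K$ and $nJb\le T$. There is a distribution over losses on which every revising learner has average regret at least*
$$bn\sqrt{J/8}-(b-1)\mathbb E\rho.$$

*Proof.* Label the arms by vectors $u\in\{-1,1\}^n$, using every label. Form $n$ phases, each with $J$ blocks of length $b$. Give block $r$ of phase $k$ an independent uniform sign $\sigma_{k,r}$. Throughout that block, an arm labelled $u$ has loss $(1-u_k\sigma_{k,r})/2$ for all users. Any remaining rounds have zero loss.

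The best arm has loss
$$\frac{nJb}2-\frac b2\sum_k\Big|\sum_r\sigma_{k,r}\Big|.$$
Khintchine's inequality [22] gives $\mathbb E|\sum_r\sigma_{k,r}|\ge\sqrt{J/2}$.

The plan in force in the first round of a block is independent of that block's sign. Its expected loss on the block is $b/2$. The learner's actual loss differs from the plan's only if a replacement occurs inside the block, and then by at most $b-1$. Its expected total loss is thus at least $nJb/2-(b-1)\mathbb E\rho$. ∎

**Theorem 2.** *For all $K\ge2$, $M\ge1$ and $1\le B\le T$, with universal constants,*
$$\mathcal R^*=\Theta\Big(\min\Big\{T,\ \sqrt{\frac{KT}M}+\sqrt{T\ln K}+\frac{T\ln K}B\Big\}\Big).$$
*For $M=1$, this is $\Theta(\min\{T,\sqrt{KT}+T\ln K/B\})$.*

*Proof.* The upper bound follows from Theorem 1 and from $\mathcal R\le T$, which also covers $B=1$. We prove a lower bound for each of the three terms.

Every $K$-armed bandit algorithm with $N$ pulls has worst-case regret at least $\frac1{20}\min\{\sqrt{KN},N\}$ [1, Theorem 5.1]. Our learner is such an algorithm with $N=MT$. Dividing by $M$ gives $\mathcal R^*\ge\frac1{20}\min\{\sqrt{KT/M},T\}$.

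Let $n=\min\{\lfloor\log_2K\rfloor,T\}$. Lemma 5 with $b=1$ and $J=\lfloor T/n\rfloor$ gives
$$\mathcal R^*\ge\sqrt{nT}/4.\tag{5}$$
If $n=T$, we are done. Otherwise $n\ge\frac12\ln K$, and (5) accounts for the second term.

For the third term, take $J=\lceil32B^2/n^2\rceil$, so that $n\sqrt{J/8}\ge2B$. If $nJ\le T$, Lemma 5 with $b=\lfloor T/(nJ)\rfloor$ gives
$$\mathcal R^*\ge\tfrac12bn\sqrt{J/8}\ge T/\sqrt{128J}.$$
If $nJ>T$, the same final bound follows from (5). Since $J\le33\max\{1,B/n\}^2$, we conclude that $\mathcal R^*\ge\frac T{65}\min\{1,n/B\}$. ∎

### D. Regret of RC-IX and RC-EXP2

Lemma 1 cancels the lag only on average. A direct concentration bound would allow fluctuations of order $T/\sqrt B$. RC-IX avoids this loss because averaging the iterates at the end of an epoch earns a negative regret term, which pays for the variance of the cut.

**Theorem 3.** *Let $M=1$ and $2\le B\le T$. With probability at least $1-\delta$, RC-IX satisfies*
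$$\sum_t\ell_t(A_t)-\min_i\sum_t\ell_t(i)=O\Big(\sqrt{KT\ln\frac K\delta}+\frac TB\ln\frac{eT}B\,\ln\frac K\delta\Big).$$

The proof is in Appendix A.

**Theorem 4.** *In the feature model with $2\le B\le T$, RC-EXP2 satisfies*
$$\mathcal R\le14\sqrt{dT\ln K}+128\,\frac{T\ln K}B.$$
*Already for $d=2$, every learner has worst-case regret $\Omega(\min\{T,T\ln K/B\})$.*

The proof is in Appendix B.

## VI. Applications

### A. Distributed Bandits with Few Communication Rounds

In distributed adversarial bandits [23], [24], agent $j$ observes its own loss $\ell_t^j(A_t^j)$ but is evaluated on the average loss $\ell_t(A_t^j)$. Suppose that the agents can pool their information at most $B$ times.

**Corollary 2.** *For $2\le B\le T$, all agents can simultaneously attain the bound of Theorem 1. If $M\ge2$, every protocol leaves some agent with worst-case regret $\Omega(\min\{T,T\ln K/B\})$, even if local observations may trigger the communication.*

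*Proof.* The agents run RC-FTRL and communicate before each batch. One agent draws and announces the cut. In each round, all their arms have the same conditional law, so each agent's regret equals $\mathcal R$.

For the lower bound, give agent 1 zero losses and give the others the losses of Lemma 5. Fix agent 1's random bits. The arms it would play if no further communication occurred form a plan, which is replaced at most $B$ times. The average loss is the hard sequence multiplied by $(M-1)/M\ge1/2$. The parameter choices in Theorem 2 now apply. ∎

### B. Bandits with Priced Updates

Let $M=1$, and suppose that each batch after the first costs $c\ge1$, for example the cost of collecting logs and retraining. For fixed $K$ and $c$, a predetermined schedule has regret plus cost of order at least $T^{2/3}$, by [4]. Random cuts restore the square-root rate.

**Corollary 3.** *The minimax value of regret plus expected update cost is*
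$$\Theta\big(\min\{T,\ \sqrt{KT}+\sqrt{cT\ln K}\}\big).$$

*Proof.* For the upper bound, use either one batch or Theorem 2 with $B=\min\{T,\lceil\sqrt{T\ln K/c}\,\rceil\}$.

For the lower bound, take $n$ as in Theorem 2, $b=\min\{\lceil c\rceil,\lfloor T/n\rfloor\}$ and $J=\lfloor T/(nb)\rfloor$. Since $b-1\le c$, the update cost covers the negative term in Lemma 5. What remains is at least
$$\sqrt{bnT}/4=\Omega\big(\min\{T,\sqrt{cT\ln K}\}\big).$$
The term $\sqrt{KT}$ follows from [1]. ∎

## VII. Conclusion

Restricting an adversarial bandit learner to $B$ batches adds $\Theta(T\ln K/B)$ to its minimax regret, up to the trivial cap $T$. Batch sizes chosen at random, without looking at the data, are optimal up to a constant. The result needs an oblivious adversary, since one who knows the cuts can apply the lower bound for predetermined batches. We have not determined whether the factor $\ln(eT/B)$ in Theorem 3 is necessary.

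## Appendix

### A. Proof of Theorem 3

Assume $KL\le T$, since otherwise the claim is trivial. Write $\pi_t=(p+q_t)/2$.

**Stability.** We have $\eta_s\le3\eta$ and $\langle p,\hat\ell_s\rangle\le2$. Jensen's inequality, applied to the normalizer of the weights, gives
$$x_s(i)\le p(i)e^{6\eta h}\le2p(i).$$
Consequently,
$$x_s(i)-x_{s+1}(i)\le\eta_sx_s(i)\hat\ell_s(i)\le6\eta p(i)\hat\ell_s(i).$$
So (2) holds with $\varepsilon_s=0$ and $X_s(i)=6\eta p(i)(\hat\ell_s(i)-\mathbb E\hat\ell_s(i))$. Also $\mathbb EX_s(i)^2/p(i)\le72\eta^2$. For an epoch with $h'$ real rounds, Lemma 3 gives
$$\mathbb E\sum_tm_t\le96\eta Kh'.\tag{6}$$

**The negative term.** For any distribution $u$, the exponential update with nonnegative losses satisfies
$$\langle x_s-u,\hat\ell_s\rangle\le\frac{\mathrm{KL}(u\|x_s)-\mathrm{KL}(u\|x_{s+1})}{\eta_s}+\frac{\eta_s}2\sum_kx_s(k)\hat\ell_s(k)^2.$$
Over one epoch, the first terms on the right sum to
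$$\frac1\eta\Big[\mathrm{KL}(u\|p)-\sum_{s=1}^{h+1}\mu_s\mathrm{KL}(u\|x_s)\Big].$$
Define $\omega^2=\sum_s\mu_s\|x_s-p'\|_1^2$. The definition of $p'$ and Pinsker's inequality give
$$\sum_s\mu_s\mathrm{KL}(u\|x_s)=\mathrm{KL}(u\|p')+\sum_s\mu_s\mathrm{KL}(p'\|x_s)\ge\mathrm{KL}(u\|p')+\frac{\omega^2}2.$$
Let $\Gamma$ be the sum of $\omega^2$ over all epochs. Telescoping and using $x_t(k)\hat\ell_t(k)\le4$, we obtain for every arm $i$
$$\sum_t\langle x_t-e_i,\hat\ell_t\rangle\le\frac{\ln K}\eta-\frac\Gamma{2\eta}+6\eta\sum_{t,k}\hat\ell_t(k).\tag{7}$$

**Variance of the cut.** For one epoch, let $F=\sum_t\langle\pi_t-p,\ell_t\rangle$. Then $|F|\le h/2$. Since $q_t\le p+2(z_t)_+$ and the coordinates of $z_t$ sum to zero, $\|q_t-p\|_1\le2\|z_t\|_1$. Hence also $|F|\le\frac12\sum_t\|z_t\|_1$.

Put $x_s=x_1$ for $s<1$. Summation by parts in (1) gives
$$z_{\tau+v}=\sum_{r=0}^v\alpha_r(x_{\tau+1-r}-p').$$
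The coefficients $\alpha_r$ do not depend on $\tau$. They sum to zero and satisfy $\sum_r|\alpha_r|\le4h/v$, because the coefficients in (1) are monotone. For each $r\ge0$,
$$\mathbb E_\tau\|x_{\tau+1-r}-p'\|_1^2\le\|x_1-p'\|_1^2+\frac1h\sum_{s=2}^{h+1}\|x_s-p'\|_1^2\le3\omega^2.$$
By Minkowski's inequality,
$$\mathbb E_\tau F^2\le\Big(\frac12\sum_{v=1}^h\frac{4h}v\sqrt3\,\omega\Big)^2=12h^2H^2\omega^2.\tag{8}$$

**Concentration.** Each of the following five bounds fails with probability at most $\delta/5$.

1. By the Azuma–Hoeffding inequality,
$$\sum_t\big(\ell_t(A_t)-\langle\pi_t,\ell_t\rangle\big)\le\sqrt{TL/2}.$$

2. Given all coins and probes, the variables $F$ of different epochs are independent. The inequality $e^y\le1+y+y^2$ for $y\le1$, together with (8) and Markov's inequality, gives
$$\sum_{\text{epochs}}(F-\mathbb E_\tau F)\le12\eta h^2H^2\Gamma+\frac L\eta\le\frac\Gamma{2\eta}+\frac L\eta.$$

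3. For one epoch, let $G=\sum_t\langle\mathbb E_\tau\pi_t-x_t,\ell_t\rangle$. Then $G_+\le h$. By Lemma 1 and (6), its mean given the earlier epochs is at most $48\eta Kh'$. Applying $e^y\le1+2y$ on $[0,1]$ to $G_+/h$ gives
$$\sum_{\text{epochs}}G\le96\eta KT+hL.$$

4. The variable $\langle x_t,\hat\ell_t\rangle$ lies in $[0,4]$, and $\langle x_t,\ell_t-\hat\ell_t\rangle$ has conditional mean at most $4\eta K$. Thus
$$\sum_t\langle x_t,\ell_t-\hat\ell_t\rangle\le4\eta KT+4\sqrt{TL/2}.$$

5. The inequality $y/(1+y)\le\ln(1+y)$ gives
$$e^{\eta\hat\ell_t(i)}\le1+2\eta\,C_t\mathbb I\{P_t=i\}\ell_t(i)/p(i).$$
The right side has conditional mean at most $e^{\eta\ell_t(i)}$. Markov's inequality and a union bound give $\sum_t(\hat\ell_t(i)-\ell_t(i))\le L/\eta$ for all $i$.

The realized regret against arm $i$ is the sum of the left sides of these five bounds and of (7). The terms in $\Gamma$ cancel. Bound 5 shows that the last term of (7) is at most $6\eta KT+6KL$. The regret is therefore at most
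$$\frac{3L}\eta+106\eta KT+5\sqrt{TL/2}+hL+6KL=O\big(\sqrt{KTL}+hHL\big).$$
The bound $h\le4T/B$ completes the proof. ∎

### B. Proof of Theorem 4

If $\gamma>1/2$, then $256d\ln K>45T$ and the claimed upper bound exceeds $T$. Assume $\gamma\le1/2$. Write $\mathbb E_s$ for expectation given the coins and probes before round $s$.

**The estimates.** Let $g_s(i)=a_s(i)^\top\Sigma_s^{-1}a_s(i)$, which is determined by the anchor and the features. The definition of $\xi_s$ gives $g_s(i)\le d/\gamma=1/(8\eta)$ and $\langle p,g_s\rangle\le d/(1-\gamma)\le2d$. Moreover,
$$\mathbb E_s\hat\ell_s=\ell_s,\qquad\mathbb E_s\hat\ell_s(i)^2\le2g_s(i),\qquad|\hat\ell_s(i)|\le\frac1{4\eta}.$$
Put $r_s(i)=\langle x_s,\hat\ell_s\rangle-\hat\ell_s(i)$. Then $|\eta r_s(i)|\le1/2$, $|\mathbb E_sr_s(i)|\le1$, and
$$\mathbb E_sr_s(i)^2\le4g_s(i)+4\langle x_s,g_s\rangle\le1/\eta.\tag{9}$$

We repeatedly use $e^y\le1+y+y^2$ for $y\le3/2$. Let $V_s=\sum_ix_s(i)r_s(i)^2$. Since $\langle x_s,r_s\rangle=0$, the update has the form
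$$x_{s+1}(i)=x_s(i)e^{\eta r_s(i)}/Z_s,\qquad0\le\ln Z_s\le\eta^2V_s.\tag{10}$$

**Stability in moments.** Let $W_s(i)=x_s(i)/p(i)$. By (9), $\mathbb E_se^{3\eta r_s(i)}\le1+12\eta$, so $\mathbb EW_s(i)^3\le e^{12\eta h}\le2$. By Hölder's inequality, the means of $W_s(i)$, $W_s(i)^2$ and $W_s(i)^2W_s(k)$ are also at most $2$. Using $V_s\le\sum_ix_s(i)\hat\ell_s(i)^2$ and (9), we get
$$\mathbb EV_s\le8d,\qquad\sum_ip(i)\,\mathbb E\big[W_s(i)^2r_s(i)^2\big]\le32d.\tag{11}$$
Taking logarithms in (10) and telescoping over the horizon gives
$$\mathbb E\sum_t\langle x_t-e_{i^*},\ell_t\rangle\le\frac{\ln K}\eta+8\eta dT.\tag{12}$$

**Large weights.** Fix $i$ and omit it from the notation. Let $\Delta_s=W_s(e^{\eta r_s}-1)$. Then
$$W_{s+1}\le W_s+\Delta_s,\qquad\mathbb E_s\Delta_s\le2\eta W_s,\qquad\Delta_s^2\le2\eta^2W_s^2r_s^2.$$
Define the martingale $U_s=\sum_{u<s}(1+2\eta)^{-u}(\Delta_u-\mathbb E_u\Delta_u)$. By induction,
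$$0\le W_s\le(1+2\eta)^{s-1}(1+U_s)\le2(1+U_s).$$
Hence $(W_s-4)_+\le2(U_s-1)_+\le U_s^2/2$. Orthogonality of martingale differences and (11) give
$$\sum_ip(i)\,\mathbb E(W_s(i)-4)_+\le32\eta^2hd\le\eta d.\tag{13}$$

**Cost of the cut.** By (10) and $1-e^{-y}\le y$,
$$x_s(i)-x_{s+1}(i)\le x_s(i)\big(-\eta r_s(i)+\eta^2V_s\big).$$
Since $4\eta\le1/(8h)$, condition (2) holds with
$$X_s(i)=-\eta x_s(i)\big(r_s(i)-\mathbb E_sr_s(i)\big),\qquad\varepsilon_s(i)=\eta p(i)(W_s(i)-4)_++\eta^2x_s(i)V_s.$$
By (11) and (13),
$$\sum_i\frac{\mathbb EX_s(i)^2}{p(i)}\le32\eta^2d,\qquad\sum_i\mathbb E\varepsilon_s(i)\le9\eta^2d.$$
Lemma 3 yields $\mathbb E\sum_tm_t\le2066h\eta^2dT\le65\eta dT$.

The last term of Corollary 1 is at most $\gamma T/2=4\eta dT$. Together with (12), this gives
$$\mathcal R\le\frac{\ln K}\eta+45\eta dT\le14\sqrt{dT\ln K}+32h\ln K.$$
The upper bound follows from $h\le4T/B$.

For the lower bound, use the construction of Lemma 5. In phase $k$, give an arm labelled $u$ the feature $(1,u_k)$, and in block $r$ set $\theta_t=\frac12(1,-\sigma_{k,r})$. The features are deterministic and reveal nothing about the signs. The parameter choices in Theorem 2 therefore give regret $\Omega(\min\{T,T\ln K/B\})$. ∎
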